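# Autonomy-Aware Annealing Can Need $K^{\Omega(K)}$ Temperatures Without a Single Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomy-aware clustering, an entity that is prescribed one cluster may join another at random. Srivastava, Basiri and Salapaka (2025) solve this problem by deterministic annealing. They justify fast schedules by a theorem that the cluster representatives move little between phase transitions. We determine how far such a guarantee can go, for squared Euclidean cost and known override probabilities that do not depend on the representatives.

We construct instances on the line, with $K$ clusters and $\mathrm{poly}(K)$ equally weighted entities, whose annealing path has no phase transition and has distortion tending to zero. Yet their algorithm, under any monotone schedule and small perturbations, needs $K^{\Omega(K)}$ temperatures to bring the distortion below an inverse polynomial in $K$. The path has length $K^{\Omega(K)}$, which refutes the insensitivity theorem as stated. The instances use strong, entity-dependent autonomy and exponentially light clusters.

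Conversely, $K^{O(K)}$ temperatures suffice to follow any uniformly stable branch on the line over a polynomial range of inverse temperatures. Polynomially many suffice for equally weighted entities without autonomy. We also prove an insensitivity bound in the mass-weighted norm, with the optimal constant.

## 1 Introduction

Clustering assigns entities to a small number of representatives, as when sensors are assigned to processing units. The assignment need not be obeyed: a sensor facing congestion may report to a different unit. Srivastava et al. (2025) model this by a *local autonomy* $p(k|j,i)$, the probability that entity $i$ joins cluster $k$ when prescribed cluster $j$. Given locations $x_1,\dots,x_N\in\mathbb R^d$ and positive weights $\rho(i)$ that sum to one, the planner chooses a policy $\pi$ and representatives $Y=(y_1,\dots,y_K)$ to solve

$$
\min_{\pi,Y}\ D(\pi,Y)=\sum_{i,j}\rho(i)\pi(j|i)\,c_{ij}(Y),\qquad c_{ij}(Y)=\sum_k p(k|j,i)\|x_i-y_k\|^2. \tag{P}
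$$

Their Algorithm 1 uses deterministic annealing (DA). It adds an entropy term with weight $1/\beta$, runs a fixed-point iteration, raises $\beta$, and repeats. A *phase transition* occurs when the tracked solution loses stability.

Their Theorem 3 concerns what happens between transitions. It asserts that if the mass-normalized Hessian has least eigenvalue at least $\delta$, then

$$
\Big\|\frac{dY}{d\beta}\Big\|\le \frac{N\sqrt K\,R}{e\,\beta\,\delta}, \tag{1}
$$

where $R$ is the diameter of the data. On this basis they propose stepping from one critical value of $\beta$ to the next, or increasing $\beta$ geometrically. The natural strengthening would be a guarantee that few temperatures suffice whenever the path stays away from phase transitions.

Our main result rules this out. In our instances the normalized Hessian is within $O(1/K)$ of the identity along the entire path, and the distortion tends to zero. Nevertheless one representative oscillates $K^{\Omega(K)}$ times, and every short schedule gets trapped, even one chosen with full knowledge of the instance (Theorem 1).

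The cause is autonomy. The cost of a single prescription involves several representatives, so a heavy cluster can steer a much lighter one and feel almost no reaction. Along a chain of such clusters the gains multiply, while the eigenvalues of the update stay near zero.

We complement the construction with upper bounds. Theorem 2 shows that the order $K\log K$ of the exponent is correct on the line. It also shows that no such example exists for equally weighted passive entities. Theorem 3 replaces (1) by a valid and sharp bound on the mass-weighted speed, of order $\log K/(\delta\beta^{3/2})$, independent of $N$, $d$ and $R$.

## 2 Related Work

DA and the Hessian criterion for its phase transitions are surveyed by Rose (1998). When $p(k|j,i)$ does not depend on $i$, problem (P) is vector quantization over a noisy channel. Miller and Rose (1994) applied DA to that case, and Graepel et al. (1997) studied its transitions. Critical temperatures have also been used to choose the number of clusters (Srivastava et al., 2019) and to certify robustness (Bayati et al., 2026). These works concern where stability is lost. Our question is what annealing costs when it is never lost.

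Liu (2026) derives a speed limit for annealing in entropy-regularized inference by comparing tracking error with a basin radius, and concludes that geometric cooling can be too fast. That limit scales as a power of the temperature. Our Theorem 2 uses the same standard comparison, together with bounds that do not depend on the cluster masses.

Exponential examples are known for Lloyd's iteration (Vattani, 2011), regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012), and central paths (Allamigeon et al., 2018). We borrow the general idea of chaining gadgets that multiply oscillations, in the form of composed zigzag maps (Telgarsky, 2016). What is new here is their realization by override probabilities, with near-maximal stability at every temperature, and a mechanism that defeats every short schedule. The constant in Theorem 3 uses the bound of Reeb and Wolf (2015) on the variance of the surprisal.

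## 3 Problem Formulation and Main Results

Throughout, $p$ is known and independent of $Y$, and every cluster $k$ has $p(k|j,i)>0$ for some $i,j$. Entities are *passive* if $p(j|j,i)=1$ for all $i,j$. The Gibbs policy, the cluster masses and the update map are

$$
\pi(j|i)=\frac{e^{-\beta c_{ij}}}{\sum_\ell e^{-\beta c_{i\ell}}},\quad
m_k=\sum_{i,j}\rho(i)\pi(j|i)p(k|j,i),\quad
T_\beta(Y)_k=\frac1{m_k}\sum_{i,j}\rho(i)\pi(j|i)p(k|j,i)\,x_i .
$$

Put $g_{ij}=\frac12\nabla c_{ij}$, $M=\mathrm{diag}(m_k)\otimes I_d$ and $\Delta=\sum_i\rho(i)\,\mathrm{Cov}_{j\sim\pi(\cdot|i)}(g_{ij})$. The free energy $F=-\beta^{-1}\sum_i\rho(i)\log\sum_je^{-\beta c_{ij}}$ satisfies

$$
\tfrac12\nabla F=\sum_{i,j}\rho(i)\pi(j|i)g_{ij}=M\big(Y-T_\beta(Y)\big),\qquad \tfrac12\nabla^2F=M-2\beta\Delta. \tag{2}
$$

At a fixed point, the Jacobian of $T_\beta$ is therefore $J=2\beta M^{-1}\Delta$. It is self-adjoint for the norm $\|\psi\|_M^2=\sum_km_k\|\psi_k\|^2$ and has nonnegative eigenvalues. We also write $\|\psi\|_\infty=\max_k\|\psi_k\|$.

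A fixed point has **margin** $\delta>0$ if every eigenvalue of $J$ is at most $1-\delta$. This is the hypothesis of (1). A phase transition requires an eigenvalue equal to $1$.

A **branch** is a continuous curve $Y(\beta)$ of fixed points. Where it has positive margin, it is smooth and locally unique by the implicit function theorem. The map $T_0$ is constant, and its value $Y(0)$ is the initialization of Algorithm 1. The branch starting there is the **annealing path**.

A **run** is a finite sequence

$$
Y_{t+1}=T_{\beta_t}(Y_t)+\xi_t,\qquad 0\le\beta_0\le\beta_1\le\cdots,
$$

with $Y_0=Y(0)$ unless stated otherwise. A **stage** is a maximal block of equal $\beta_t$. The perturbation $\xi_t$ is zero except at the last step of a stage. This is Algorithm 1 with an arbitrary schedule and arbitrary inner-loop lengths.

**Theorem 1 (Long Schedules Without Phase Transitions).** *There is an absolute constant $C$ with the following property. For every sufficiently large odd $n$, there is an instance on the line with $K=23n+14$ clusters, $N\le n^C$ equally weighted entities, $R\le4n$, and rational data of polynomial bit length, such that:*

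*(i) The annealing path exists for all $\beta\ge0$ and has margin $1-1/n$. For $\beta\ge n^C$, its distortion is at most $(1+\log K)/\beta$.*

*(ii) As $\beta$ ranges over $[1,n^C]$, one representative travels a distance of at least $n^{n-C}$.*

*(iii) Every run with at most $n^{n-2}$ stages and $\|\xi_t\|_\infty\le n^{-C}$ ends at a point $Y$ with $D(\pi,Y)\ge n^{-C}$ for every policy $\pi$.*

**Proof:** See Section 4 and Appendices A–C.

**Remark.** Integrating (1) with $\delta=1/2$ would bound the distance in (ii) by a polynomial in $n$. So (1) is false as stated. Its proof in Appendix C of the source uses $\delta$ for a different quantity, the least eigenvalue of unnormalized Hessian blocks. Our example makes no claim about that reading.

**Theorem 2 (Sufficient Schedules).** *Let $Y(\beta)$, $\beta\in[\beta_a,\beta_b]$, be a branch with margin $\delta$, and let $G=1+\beta_bR^2$. Let $A$ be any of the following:*

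*(a) $(5G/\delta)^{Kd}$;*

*(b) $1/(\delta\sqrt{m})$, if every cluster mass along the branch is at least $m$;*

*(c) $3G\sqrt N/\delta^2$, if the entities are passive and equally weighted.*

*Then $\|dY/d\beta\|_\infty\le AR^3$. Moreover, an unperturbed run from $Y(\beta_a)$, with $\lceil44A^3G^3\rceil$ equally spaced stages and sufficiently long inner loops, ends arbitrarily close to $Y(\beta_b)$.*

**Proof:** See Appendix D.

For $K\ge2$, define

$$
V_K=\max_{0<r<1/2}\ r(1-r)\log^2\frac{(1-r)(K-1)}{r}.
$$

Reeb and Wolf (2015, Theorem 8 and Remark 9) prove that $\mathrm{Var}_\pi(-\log\pi)\le V_K$ for every distribution $\pi$ on $K$ points, and that $0<V_K-\frac14\log^2(K-1)<1$.

**Theorem 3 (Sharp Insensitivity).** *On a branch with margin $\delta\in(0,1)$, at every $\beta>0$,*

$$
\beta^{3/2}\Big\|\frac{dY}{d\beta}\Big\|_M\le\frac1\delta\sqrt{\frac{(1-\delta)V_K}{2}} .
$$

*For each $K\ge2$ and $\delta$, the right side is the supremum of the left side over all instances and such branches, already with $N=2$ and $d=1$.*

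**Proof:** See Appendix E.

**Consequences for annealing schedules:** On the line, with margin $1/2$ and $\beta R^2$ bounded by a sufficiently large polynomial in $K$, the worst-case number of stages needed to follow the annealing path is $K^{\Theta(K)}$. The absence of phase transitions therefore does not justify a short schedule. By Theorem 2(b), it does once the masses are also bounded below by an inverse polynomial.

Theorem 1 concerns Algorithm 1, and is not a hardness result for all algorithms. Its entities mostly ignore their prescriptions. We leave open whether similar branches exist for nearly obedient entities or for entity-independent autonomy.

## 4 Construction of the Hard Instance

The instance behaves like a circuit. A *clock* moves once from $-1$ to $+1$ as $\beta$ grows. A chain of $n$ *folds* turns this into $n^n$ oscillations. Each fold's input is compared with a delayed *copy*, and an *alarm* turns on permanently if that input ever jumps. An *output* representative moves to a waiting client only if the clock has finished and the alarm is off.

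**Parameters.** Let $P=n^{C_0}$, where $C_0$ is a sufficiently large absolute integer, and put

$$
h=\frac1{8n},\qquad \varepsilon=\frac h{10},\qquad \eta=P^{-30},\qquad \lambda=\eta\beta .
$$

The notation $O^*(\cdot)$ hides a polynomial in $n$ that does not depend on $C_0$. Such factors are dominated by $P^{1/10}$.

**Gates.** There are $L=3n+3$ *gate* clusters, numbered $k=1,\dots,L$ in the order of the table below. Gate $k$ has center $\gamma_k=k$, except that all copy gates have center $n+2$. Its *signal* is $\sigma_k=P(y_k-\gamma_k)$, and we use the name of a gate for its signal.

Each gate has *rows* $(v,\varphi)$, consisting of a target and a score. The first row has target $-1$ and is called the *rest row*. The intention is that an update moves the signal to the target with the highest score.

| Gate | Inputs | Rows $(v,\varphi)$ |
|---|---|---|
| clock $s_0$ | none | $(-1,0)$, $(1,\ 1/P)$ |
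| folds $s_r$, $1\le r\le n$ | $s_{r-1}$ | $((-1)^{j+1},\ 2\zeta_js_{r-1}-\zeta_j^2)$ for $\zeta_j=-1+2j/n$, $0\le j\le n$ |
| copies $z_r$, $0\le r<n$ | $s_r$ | $(\zeta,\ 2\zeta s_r-\zeta^2)$ for $\zeta=-1,-1+h,\dots,1$ |
| alarm $a$ | all $s_r,z_r$ with $r<n$ | $(-1,0)$, and $(1,\ \pm(s_r-z_r)+1+a-2h)$ for each $r<n$ and each sign |
| delays $w_r$, $1\le r\le n$ | $w_{r-1}$, where $w_0=s_0$ | $(-1,0)$, $(1,\ w_{r-1}-1+2h)$ |
| output $b$ | $w_n,a$ | $(-1,0)$, $(1,\ w_n-a-2+2h)$ |

Every input $\ell$ of gate $k$ has $\ell<k$ and $\gamma_\ell\le\gamma_k-1$.

**Other clusters.** There are two *reference* clusters $o,o'$, a *switch* $q$, and one *home* cluster for each nonzero location occupied by an entity. Two reference entities lie at $0$. One always joins $o$, and the other always joins $o'$.

Every other entity has a *special* option, used under prescription $1$, and a *default* option, used under prescriptions $2,\dots,K$. An option is a list of coefficients $\kappa_k\ge0$. The entity joins cluster $k$ with probability $\eta\kappa_k$, and otherwise joins the home of its location. Unlisted coefficients are zero.

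**Entities.** Let $x^*=\gamma_L+1/P$.

1. *Writers.* Each row $(v,\varphi)$ of gate $k$ has a writer at $x=\gamma_k+v/P$. The rest row has $P^{10}$ identical writers. Write $\varphi=A_0+\sum_\ell A_\ell\sigma_\ell$, where $\ell$ ranges over all inputs of the gate and the alarm's term $+a$ is omitted. Note that $|A_\ell|\le2$. The special option has
$$
\kappa_\ell=\frac{P(2+A_\ell)}{2(x-\gamma_\ell)},\qquad
\kappa_ox^2=kP^2-A_0-\sum_\ell\kappa_\ell(x-\gamma_\ell)^2 .
$$
It also has $\kappa_k=2^{-P}$, except that $\kappa_k=P^2/4$ for the alarm.

2. *Holders.* Gate $k$ has $P^{22}$ holders at $x=\gamma_k-1/P$. Their special option has $\kappa_k=1$ and $\kappa_ox^2=(k+\frac12)P^2$.

3. *Anchor.* One entity at $x^*$ has $\kappa_q=P^9$ in both options.

4. *Timers.* There are $P^{13}$ timers at $x=x^*+2$. Their special option has $\kappa_q=P^{-3}$ and $\kappa_{o'}x^2=P^{-2}$.

5. *Client.* One entity at $x=x^*$ has special option $\kappa_b=P^5$, $\kappa_q=P^3$, and default option $\kappa_{o'}x^2=1$.

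For a writer, $\kappa_ox^2=kP^2+O^*(P)>0$. The coefficients of each option sum to at most $P^9$, so all probabilities are valid. There are $2(2n+3)+(16n+1)+1=20n+8$ homes. Hence $K=23n+14$, $N=O^*(P^{22})$, and the data lie in $[0,R]$ with $R=x^*+2\le4n$.

## A Behavior of the Gates

In Appendices A–C, perturbations satisfy $\|\xi\|_\infty\le\eta$. The constant $C$ is chosen after $C_0$.

The *share* of an entity in cluster $k$ is its fraction of $m_k$. Thus $T_\beta(Y)_k$ is the share-weighted mean of the locations. The *energy* of entity $i$ is $E_i=(c_{i1}-c_{i2})/\eta$. The entity takes its special option with probability $\pi_i=1/(1+(K-1)e^{\lambda E_i})$, so

$$
e^{-\lambda E_i}/K\le\pi_i\le2e^{-\lambda E_i}/K\qquad\text{if }E_i\ge0. \tag{3}
$$

A special coefficient $\kappa_k$ contributes mass $\eta\kappa_k\pi_i/N$ to cluster $k$.

Call $Y\in[-1,R+1]^K$ *pinned* if every home is within $\eta$ of its location and $|y_o|,|y_{o'}|\le P^{-5}$. At a pinned point, an option costs $\eta\big(\sum_k\kappa_k(x-y_k)^2+O(\eta)\big)$. Call $Y$ *regular* if it is pinned and all signals lie in $[-1-\varepsilon,1+\varepsilon]$.

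The client is *blocked* if its energy is at least $P^3/2$. At a pinned point, this holds if $b\le0$ or $y_q\ge x^*+1$. The *readers* of a gate are the writers of the gates that have it as an input. A blocked client counts as a reader of $b$.

**Lemma 1.** *If $Y$ is pinned, then $T_\beta(Y)+\xi$ is regular and $|T_\beta(Y)_o|\le e^{-\lambda P^2/2}$. In each gate, the readers' mass is $O^*(P^{-11})$ times the holders' mass. All fixed points, and all points of a run, are regular.*

*Proof.* For any $Y$, an update places every home exactly at its location. Each reference cluster receives mass $1/N$ from the location $0$, and mass at most $\eta\,O^*(P^{24})/N$ from elsewhere. So $T_\beta(Y)+\xi$ is always pinned.

Now let $Y$ be pinned. A holder of gate $k$ has energy $(k+\frac12)P^2+O^*(1)$. A writer of gate $k$ has energy at least $kP^2-O^*(P)$. Both exceed $P^2/2$, which gives the bound on $T_\beta(Y)_o$.

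Every reader of a gate has larger energy than its holders. The readers' coefficients on the gate sum to $O^*(P^{11})$, while the holders' sum to $P^{22}$. The mass comparison follows from (3).

All remaining mass, including that of an unblocked client, comes from $[\gamma_k-1/P,\gamma_k+1/P]$. So the new signal is within $O^*(P^{-10})$ of $[-1,1]$. Finally, a fixed point is its own image, so it is pinned and hence regular. This includes $Y(0)$. ∎

Call a row *beaten* if its score is at least $h^2/2$ below the best score in its gate.

**Lemma 2.** *Let $Y$ be regular. The following hold in each gate, where the mass of an unblocked client is disregarded.*

*(a) Let $\lambda\le P$. Suppose that the gate is the clock, or that all its rows except the rest row are beaten. Then all but a share $O^*(P^{-10})$ comes from the location $\gamma_k-1/P$.*

*(b) Let $\lambda\ge P$. Holders and readers have total share at most $e^{-\lambda}$. Writers of beaten rows have total share at most $e^{-\lambda/\sqrt P}$.*

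*(c) Let $\lambda\ge P^2$. The rest writers of the clock have total share at most $e^{-\lambda/(4P)}$.*

*Proof.* For a writer of gate $k$ and an input $\ell$,

$$
\kappa_\ell(x-y_\ell)^2=\kappa_\ell(x-\gamma_\ell)^2-(2+A_\ell)\sigma_\ell+\kappa_\ell\sigma_\ell^2/P^2 .
$$

The term for the writer's own gate is $\kappa_k(v-\sigma_k)^2/P^2$. Outside the alarm, it is $O(2^{-P})$. For the alarm, it equals $(1+a^2)/4-va/2$. This favors the rows with $v=1$ by exactly $a$, and so supplies the omitted part of their score. The displacement of $o$ contributes $O^*(P^{-3})$. Hence

$$
E=kP^2+B_k-\varphi+O^*(1/P), \tag{4}
$$

where $B_k=O^*(1)$ is common to all writers of the gate. The clock has no inputs, so its error term is $O^*(P^{-3})$.

For (a), equations (3) and (4) show that each other writer has at most $2e^2P^{-10}$ times the total mass of the rest writers. Holders are at the rest location, and Lemma 1 bounds the readers.

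For (b), the holders' mass is at most $2P^{22}2^Pe^{-\lambda P^2/4}\le e^{-\lambda}/2$ times that of any writer. The readers' mass is smaller still. Compared with a writer of best score, the beaten writers have total mass at most $O^*(P^{10})e^{-\lambda h^2/4}\le e^{-\lambda/\sqrt P}$.

For (c), the corresponding ratio is at most $2P^{10}e^{-\lambda/(2P)}\le e^{-\lambda/(4P)}$. ∎

A signal is *low* if it is within $\varepsilon$ of $-1$, and *high* if it is within $\varepsilon$ of $1$. *Zone $j$* is the interval $[\zeta_j-4h,\zeta_j+4h]$. The points $\zeta_j$ are $16h$ apart, so the zones are disjoint. Primes denote signals of $T_\beta(Y)+\xi$.

**Lemma 3.** *Let $Y$ be regular.*

*(R0) If $\lambda\le P$, a gate whose inputs are all low becomes low. For the alarm we also require $a\le-1+2\varepsilon$, and for the output that the client is blocked. If $\lambda\ge P^2$, then $s_0'$ is high.*

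*For $\lambda\ge P$:*

*(R1) If $s_r$ is in zone $j$, with $r<n$, then $s_{r+1}'$ is low for even $j$ and high for odd $j$.*

*(R2) $|z_r'-s_r|\le h$.*

*(R3) $a'$ is high if $a$ is high or some $|s_r-z_r|\ge3h$. It is low if $a\le-1+2\varepsilon$ and all $|s_r-z_r|\le h$.*

*(R4) $w_r'$ is low if $w_{r-1}<1-4h$, and high if $w_{r-1}$ is high.*

*(R5) $b'$ is high if $w_n$ is high and $a$ is low. If the client is blocked, then $b'$ is low whenever $w_n$ is low or $a$ is high.*

*Proof.* A share $\theta$ displaces a signal by at most $PR\theta$. By Lemma 2(b), for $\lambda\ge P$ the new signal is therefore within $\varepsilon$ of the convex hull of the unbeaten targets. An unblocked client only adds mass at target $1$ of the output.

Folds and copies rank their rows by squared distance from the input to the grid point. In zone $j$, every other fold row is beaten, which gives (R1). An unbeaten copy row has $(s_r-\zeta)^2<h^2/4+h^2/2$. Since $\sqrt3h/2+\varepsilon<h$, this gives (R2).

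In the first case of (R3), some row with target $1$ scores at least $h-\varepsilon$. In the second, all such rows score at most $-h+2\varepsilon$. In (R4) and (R5), the row with target $1$ scores at least $h$ in the high case and at most $-h$ in the low case.

Under the hypotheses of the first part of (R0), every non-rest row outside the clock is beaten. For copies, the score difference is at least $h^2-2h\varepsilon$. Now (R0) follows from Lemma 2(a) and (c). ∎

## B The Annealing Path: Proof of Theorem 1(i) and (ii)

Let $\mathcal S$ be the closed set of pairs $(\beta,Y)$ with $Y=T_\beta(Y)$ and $a\le-1+2\varepsilon$. We show that at every point of $\mathcal S$ the alarm is low and $\mathrm{tr}\,J\le1/n$.

### B.1 Positions

Put $u=y_q-x^*\in[0,2]$. The timers have energy between $P^{-2}/2$ and $2P^{-2}$. Their total share in $q$ is

$$
\frac u2=\frac{P^{10}\pi_{\rm timer}}{P^{10}\pi_{\rm timer}+P^9+P^3\pi_{\rm client}} .
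$$

If $\lambda\le P^2$, then $\pi_{\rm timer}\ge e^{-2}/K$. So $u\ge1$, and the client is blocked. For every $\lambda$,

$$
u\le2Pe^{-\lambda/(2P^2)},\qquad \lambda u=O(P^2\log P). \tag{5}
$$

The second bound uses $u\le2$ when $\lambda\le4P^2\log P$, and the first bound otherwise.

Applying Lemma 3 to the gates in order gives three facts.

- If $\lambda\le P$, all signals are low, and Lemma 2(a) applies to every gate.
- If $\lambda\ge P$, then by (R2) and (R3) the alarm is low and all its non-rest rows are beaten.
- If $\lambda\ge P^2$, the clock, folds, delays and output are high. Here we use that $n$ is odd. In each gate other than the clock, all rows but one are beaten.

### B.2 Trace of the Jacobian

Homes have $J_{kk}=0$, because all their visitors are located at $y_k$. The anchor and the reference entities contribute nothing to $\Delta$. For a gate or the switch, let $\kappa_{ik}$ be the special coefficient of entity $i$. Every other entity contributes $\pi_i(1-\pi_i)\eta^2\kappa_{ik}^2(x_i-y_k)^2/N$ to $\Delta_{kk}$. Therefore

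$$
J_{kk}\le2\lambda\sum_{i\ne\rm anchor}\mathrm{share}_i\;\kappa_{ik}(x_i-y_k)^2. \tag{6}
$$

*Gates.* Here $\kappa_{ik}\le P^5$, and $y_k$ is the share-weighted mean. If all but a share $\theta$ comes from one location, then (6) is at most $2\lambda P^5R^2\theta$. By B.1 and Lemma 2, we may take:

- $\theta=O^*(P^{-10})$ for $\lambda\le P$;
- $\theta=2e^{-\lambda/(4P)}$ for $\lambda\ge P^2$, since the client is then at the location of the output's winning writer;
- $\theta=2e^{-\sqrt P}$ for the alarm when $P\le\lambda\le P^2$.

It remains to treat the other gates for $P\le\lambda\le P^2$. The client is blocked, the writers have $\kappa_{ik}=2^{-P}$, and all other visitors have total share at most $e^{-P}$. In every case, $J_{kk}=O^*(P^{-4})$.

*Switch.* The timers have share $u/2$ and coefficient $P^{-3}$. The client has share at most $P^{-6}$, coefficient $P^3$, and squared distance $u^2\le2u$. By (5) and (6), $J_{qq}=O(\lambda uP^{-3})=O(P^{-1}\log P)$.

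*References.* These have mass at least $1/N$. So their diagonal entries are at most $2\eta R^2\sum_i\lambda\pi_i(1-\pi_i)\kappa_i^2$, where $\kappa_i$ is the entity's nonzero coefficient on that cluster.

For $o$, we have $\lambda\pi_i\le2P^{-2}$ and $\sum_i\kappa_i^2=O^*(P^{26})$. This gives $O^*(P^{-6})$.

For $o'$, the timers have $\lambda\pi_i\le2P^2$ and contribute $O^*(\eta P^{11})$. The client contributes $O^*(\eta P^3)$. This is immediate for $\lambda\le P^3$. For $\lambda\ge P^3$, the bounds (5) and $|y_b-x^*|\le2Re^{-\lambda/(4P)}$ make its energy at most $-1/2$, so $1-\pi_{\rm client}\le Ke^{-\lambda/2}$.

Summing gives $\mathrm{tr}\,J=O^*(P^{-1}\log P)\le1/n$. The eigenvalues are nonnegative, so every point of $\mathcal S$ has margin $1-1/n$.

### B.3 Continuation, Distortion and Length

Evaluate the constant map $T_0$ at a regular point with all signals equal to $-1$. By (R0), all signals of $Y(0)$ are low, so $(0,Y(0))\in\mathcal S$.

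Through each point of $\mathcal S$ there is a unique local branch. It stays in $\mathcal S$ nearby, because the alarm is low at that point. Fixed points lie in $[0,R]^K$, so a branch in $\mathcal S$ over $[0,\bar\beta)$ accumulates at a point of $\mathcal S$ over $\bar\beta$. Local uniqueness then extends it past $\bar\beta$. Thus the annealing path exists for all $\beta$ and lies in $\mathcal S$.

Let $\lambda\ge P^3$. Writers, holders and timers have default cost zero. Lemma 1 and the bounds on $\pi_{\rm timer}$ and $1-\pi_{\rm client}$ give $|y_o|,|y_{o'}|\le e^{-\lambda/(2P^2)}$. Together with the bounds on $u$ and $y_b$, this shows that every entity has an option of cost at most

$$
5P^2e^{-\lambda/P^2}\le\eta/\lambda=1/\beta .
$$

A Gibbs policy exceeds the least cost by at most $(\log K)/\beta$ in expectation. This proves (i).

On the path, $s_0$ is low at $\lambda=P$ and high at $\lambda=P^2$. Each passage of $s_r$ between zones $0$ and $n$ crosses all the zones. By (R1), it produces $n$ passages of $s_{r+1}$ between low and high. So $s_n$ makes $n^n$ passages for $\beta\in[P^{31},P^{32}]$. Each moves its representative by at least $1/P$. This proves (ii). ∎

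## C Failure of Short Schedules: Proof of Theorem 1(iii)

We first show that a long inner loop cannot substitute for more temperatures.

**Lemma 4.** *In a stage with $P\le\lambda\le P^2$, the values of $s_n$ after the $(n+2)$-nd and all later updates differ from one another by less than $1$.*

*Proof.* By Lemma 1, every update of the stage after the first starts with exact homes and $|y_o|\le e^{-P}$. A writer of $s_r$ then has energy within $O^*(P^2)2^{-P}$ of the *nominal* value $\kappa_ox^2+\sum_\ell\kappa_\ell(x-y_\ell)^2$. This value depends only on $s_{r-1}$, and is constant for $r=0$. Also,

$$
\pi_i=\frac{e^{-\lambda E_i}}{K-1}\big(1+O(e^{-P})\big).
$$

Let $\Phi_r$ be the mean target of the gate's writers, each weighted by the exponential of $-\lambda$ times its nominal energy. By Lemma 2(b), before any perturbation,

$$
s_r'=\Phi_r(s_{r-1})+O(2^{-P/2}).
$$

The function $\Phi_0$ is constant. Nominal energies have derivative $O(1)$ in the input signal, so $\Phi_r$ is $P^3$-Lipschitz on $[-2,2]$.

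By induction, from the $(r+2)$-nd update onward, $s_r$ is within $O((2P^3)^r2^{-P/2})$ of the constant $\Phi_r\circ\cdots\circ\Phi_0$. For $r=n$, this error tends to zero as $n\to\infty$. The final perturbation adds at most $P\eta$. ∎

Take a run with at most $n^{n-2}$ stages. Append one infinite, unperturbed stage at a larger $\beta$. We prove that $b$ is low at all times.

All signals are low at time $0$. By (R0), they stay low while $\lambda_t<P$, since a low output blocks the client. Rules (R1)–(R5) hold trivially at those steps, so they hold at every step.

Let $t^*$ be the first time at which $s_0\ge1-4h$, with $t^*=\infty$ if there is none. By (R4), $w_r$ is low through time $t^*+r-1$. By (R5) and induction, $b$ is low through time $t^*+n$. If $t^*=\infty$, there is nothing more to prove. Otherwise, it suffices to show that the alarm is high at some time up to $t^*+n$. It then stays high by (R3), and $b$ stays low by (R5).

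Suppose that the alarm is not high at any such time.

*No signal jumps.* Let $r<n$ and $t+1\le t^*+r$. If $|s_r(t+1)-s_r(t)|\ge4h$, then (R2) gives $|s_r(t+1)-z_r(t+1)|\ge3h$. By (R3), the alarm is high at time $t+2\le t^*+n$, a contradiction. So $s_r$ moves by less than $4h$ per step through time $t^*+r$.

*Oscillations multiply.* We claim that for each $r\le n$ there are $n^r+1$ increasing times in $[0,t^*+r]$ at which $s_r$ lies alternately in zones $0$ and $n$. For $r=0$, take $0$ and $t^*$.

Assume the claim for some $r<n$. Zones have length $8h$, so between consecutive selected times $s_r$ visits every intermediate zone, with first visits in order. This gives $n^{r+1}+1$ times at which the zone index alternates in parity. By (R1), $s_{r+1}$ is alternately low and high one step later. The claim follows.

*Counting.* Consider the $n^n+1$ selected times for $s_n$. At most one is time $0$. A stage with $\lambda<P$ produces at most one of them. A stage with $P\le\lambda\le P^2$ produces at most $n+2$, by Lemma 4. An update with $\lambda>P^2$ makes the clock high, so all selected times produced by such updates lie in $[t^*,t^*+n]$. Hence

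$$
n^n+1\le1+(n+2)(n^{n-2}+1)+(n+1),
$$

which is false for large $n$.

Thus $b$ is low when the original run ends. The client's special option then costs at least $\eta P^3$, and its default costs at least $\eta/2$. Every policy therefore has distortion at least $\eta/(2N)\ge n^{-C}$. ∎

## D Sufficient Schedules: Proof of Theorem 2

Rescale so that $R=1$. All representatives lie in the convex hull of the data. Operator norms are taken with respect to $\|\cdot\|_\infty$.

### D.1 Derivatives of the Update

Differentiate in a direction $\psi$ with $\|\psi\|_\infty\le1$. The first two derivatives of $\beta c_{ij}$ lie in $[-2G,2G]$ and $[0,2G]$. Hence $f=\log\pi(j|i)$ satisfies $|f'|\le4G$ and $|f''|\le6G^2$.

Let $\mathbb E_k$ average over $(i,j)$ with weights proportional to $\rho(i)\pi(j|i)p(k|j,i)$. Then

$$
T_k'=\mathbb E_k[(x_i-T_k)f'],\qquad
T_k''=\mathbb E_k\big[(x_i-T_k)\big(f''+(f'-\mathbb E_kf')^2\big)\big].
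$$

So $\|T'\|_\infty\le4G$ and $\|T''\|_\infty\le22G^2$. Likewise, $|\partial_\beta f|\le1$ gives $\|\partial_\beta T\|_\infty\le1$.

### D.2 Powers of the Jacobian

We show that $\sum_{t\ge0}\|J^t\|\le A$ in each case.

(a) Let $\nu_1,\dots,\nu_{Kd}\in[0,1-\delta]$ be the eigenvalues of $J$. Newton interpolation and the Cayley–Hamilton theorem give

$$
J^t=\sum_{r=0}^{Kd-1}H_{t-r}(\nu_1,\dots,\nu_{r+1})\prod_{i=1}^r(J-\nu_iI).
$$

Here $H_s$ is the complete homogeneous symmetric polynomial of degree $s$, and is zero for $s<0$. These coefficients are nonnegative. Their sum over $t$ is $\prod_{i\le r+1}(1-\nu_i)^{-1}\le\delta^{-r-1}$. Since $\|J-\nu_iI\|\le5G$,

$$
\sum_t\|J^t\|\le\sum_{r<Kd}(5G)^r\delta^{-r-1}\le(5G/\delta)^{Kd}.
$$

(b) Self-adjointness and $\sum_km_k=1$ give

$$
\|J^t\psi\|_M\le(1-\delta)^t\|\psi\|_\infty. \tag{7}
$$

Now use $\|\cdot\|_\infty\le\|\cdot\|_M/\sqrt m$ and sum over $t$.

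(c) The block $J_{kk}$ is a principal block of the symmetric matrix $2\beta M^{-1/2}\Delta M^{-1/2}$. So its norm is at most $1-\delta$. For passive entities and $\ell\ne k$,

$$
J_{k\ell}=-\frac{2\beta}{Nm_k}\sum_i\pi(k|i)\pi(\ell|i)(y_k-x_i)(y_\ell-x_i)^\top .
$$

Using Cauchy–Schwarz and $\pi(\ell|i)\le Nm_\ell$, we obtain

$$
\Big\|\sum_{\ell\ne k}J_{k\ell}\psi_\ell\Big\|\le2G\max_i\sum_\ell\pi(\ell|i)\|\psi_\ell\|\le2G\sqrt N\,\|\psi\|_M .
$$

With (7), this gives $\|J^{t+1}\|\le(1-\delta)\|J^t\|+2G\sqrt N(1-\delta)^t$. Summing yields $\sum_t\|J^t\|\le1/\delta+2G\sqrt N/\delta^2\le A$.

### D.3 Tracking the Branch

Since $dY/d\beta=(I-J)^{-1}\partial_\beta T$, we have $\|dY/d\beta\|_\infty\le A$. In the original units, this bound is $AR^3$.

Fix $\beta$ and define the norm $|v|=\sum_t\|J^tv\|_\infty$. Then $\|v\|_\infty\le|v|\le A\|v\|_\infty$ and $|Jv|=|v|-\|v\|_\infty$. If $|v|\le1/(22AG^2)$, Taylor's theorem gives

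$$
|T_\beta(Y(\beta)+v)-Y(\beta)|\le|v|-\|v\|_\infty+11AG^2\|v\|_\infty^2\le\Big(1-\frac1{2A}\Big)|v|.
$$

So the inner loop converges to $Y(\beta)$ whenever it starts within $\|\cdot\|_\infty$-distance $1/(22A^2G^2)$ of that point.

Run each inner loop until the distance is at most half this radius, and then raise $\beta$ by at most $1/(44A^3G^2)$. The next loop starts within the radius. Since $\beta_b-\beta_a\le G$, the stated number of stages suffices. ∎

## E Sharp Insensitivity: Proof of Theorem 3

**Upper bound.** Let $\psi=dY/d\beta$, which we may assume is nonzero. Differentiating the stationarity condition in (2) gives

$$
(M-2\beta\Delta)\psi=\sum_i\rho(i)\,\mathrm{Cov}_{\pi(\cdot|i)}(g_{ij},c_{ij}).
$$

Let $V=\sum_i\rho(i)\mathrm{Var}_{\pi(\cdot|i)}(\beta c_{ij})$. For fixed $i$, the quantities $\beta c_{ij}$ and $-\log\pi(j|i)$ differ by a constant. So $V\le V_K$.

Put $\nu=2\beta\,\psi^\top\Delta\psi/\|\psi\|_M^2\in[0,1-\delta]$. Taking the inner product with $\psi$ and applying Cauchy–Schwarz,

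$$
(1-\nu)\|\psi\|_M^2\le\frac{\sqrt{V\,\psi^\top\Delta\psi}}{\beta}=\|\psi\|_M\sqrt{\frac{\nu V}{2\beta^3}}. \tag{8}
$$

The bound follows because $\sqrt\nu/(1-\nu)$ is increasing.

**Sharpness.** Let $r$ attain the maximum defining $V_K$, and put $U=\log((1-r)(K-1)/r)$. The first-order condition is $(1-2r)U=2$, so $2U(1-r)>2$.

Entity 1 lies at $0$ and has weight $1-\omega$. Under prescriptions $2,\dots,K$, it joins cluster 1 with probability $p$. Under prescription 1, it never does. When it does not join cluster 1, it joins a uniformly random other cluster. Entity 2 lies at $X$, has weight $\omega$, and always joins cluster 1. Set

$$
\beta=1,\quad y_1=\sqrt{U/p},\quad y_2=\dots=y_K=0,\quad m_1=\omega+(1-\omega)rp,\quad X=m_1y_1/\omega .
$$

Entity 1 then gives total Gibbs probability $r$ to prescriptions $2,\dots,K$, and $Y$ is a fixed point. The only nonzero entry of $J$ is

$$
J_{11}=2U(1-r)\,\frac{(1-\omega)rp}{\omega+(1-\omega)rp}.
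$$

For every sufficiently small $\omega$, some $p\in(0,1)$ makes $J_{11}=1-\delta$.

Only entity 1 has nonzero variances, and for it $c_{1j}=y_1(g_{1j})_1$ for every $j$. So (8) is an equality at this point, with $\nu=1-\delta$ and $V=(1-\omega)V_K$. Taking $J_{11}$ slightly below $1-\delta$ keeps margin $\delta$ on an interval of the branch and changes the speed arbitrarily little. Letting $\omega\to0$ proves sharpness. ∎
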